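# A sharp bound on the gain from small eigenvalues in Gaussian importance sampling of monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for importance sampling shrink the variance of a Gaussian auxiliary density in selected directions. We bound what this can gain, in any dimension, when the input is standard Gaussian and the integrand is monotone in each coordinate with values in $[0,1]$. Let $E\to0$ be the integral, and consider a Gaussian mixture whose number of components and required sample size are polylogarithmic in $1/E$. We prove that once all eigenvalues below $1$ are raised to $1$, the required sample size, at twice the tolerance, is at most
$$\exp\Big(\big(\tfrac14+o(1)\big)\frac{\log(1/E)}{\log\log(1/E)}\Big).$$
The constant $1/4$ is attained by convex events. More generally, if both quantities are $E^{-o(1)}$, the sample size remains $E^{-o(1)}$. These bounds fail without monotonicity. We also bound the small eigenvalues of the optimal covariance matrix in terms of the optimal mean alone. For monotone rare events, we deduce that a rank-one projection on a small eigenvalue can achieve bounded Kullback–Leibler divergence only if its direction aligns with the optimal mean.

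## 1. Introduction

Importance sampling (IS) estimates an integral $E=\int\phi f$ by drawing from an auxiliary density and reweighting. When $f$ is standard Gaussian, the classical auxiliary densities are translates of $f$ and their mixtures, whose efficiency in fixed dimension is explained by large deviations [14]. In high dimension, much recent work also adapts the covariance matrix, along a few directions so as to limit the estimation error. These directions come from gradients in [18] and from the optimal mean $m^*$ in [8]. El Masri, Morio and Simatos [9] showed that the best ones for the Kullback–Leibler (KL) divergence are eigenvectors of the optimal covariance matrix $\Sigma^*$ with extreme eigenvalues. In all their rare event examples, the smallest eigenvalues are selected.

Small eigenvalues are also a source of trouble. They can make the variance of the estimator infinite, which is why a floor is imposed on them in [12]. They also inflate the sample size needed in cross-entropy schemes [4, 5]. One would therefore like to know what is lost by giving them up. A related question is raised in [9]. In three of its five test cases, the selected eigenvector cannot be told apart from the direction of $m^*$. Its authors ask how the two are related, and when the eigenvectors are worth estimating.

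Our starting point is that these three test cases are exactly those in which $\phi$ is monotone in each coordinate. The main contribution of this paper is a sharp, dimension-free bound on the cost of a variance floor for monotone functions. If the best Gaussian density leaves a small fraction $\eta$ of the initial KL divergence, then raising its eigenvalues to $1$ leaves a fraction at most $(1+o(1))/(4\log(1/\eta))$. For $0\le\phi\le1$, the same law holds for the sample size of Gaussian mixtures with few components. In this regime, small eigenvalues can save more than any power of $\log(1/E)$, but they cannot be what makes a scheme cost $E^{-o(1)}$.

Section 2 sets the notation, and Section 3 states the results and relates them to earlier work. Section 4 proves the upper bounds. Section 5 works out three test cases that show their sharpness and limits, and Section 6 concludes.

## 2. Importance Sampling

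Let $f$ be the standard Gaussian density on $\mathbb R^n$, let $\phi\ge0$, and assume $0<E<\infty$. The zero-variance density is $g^*=\phi f/E$. For an i.i.d. sample from a positive density $g$, the IS estimator is
$$\hat E_N=\frac1N\sum_{i=1}^N\phi(X_i)\frac{f(X_i)}{g(X_i)}.$$
We assess $g$ through the KL divergence $D(g^*,g)=\int g^*\log(g^*/g)$ and through the *required sample size at tolerance* $\varepsilon$,
$$N_\varepsilon(g)=\min\{K\ge1:\ \mathbb P_{g^*}(g^*(X)>Kg(X))\le\varepsilon\}.$$
The name is justified by the truncation argument of Chatterjee and Diaconis [7]. With $K=N_\varepsilon(g)$, one has $\mathbb E|\hat E_N/E-1|\le\sqrt{K/N}+2\varepsilon$. Conversely, if $K>1$, the set $\{g^*\ge Kg\}$ carries a fraction at least $\varepsilon$ of the integral, and the sample visits it with probability at most $N/K$.

Write $g_{m,\Sigma}$ for the Gaussian density with mean $m$ and covariance $\Sigma$, and $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $\Sigma$. If a density $\nu$ has mean $m$ and covariance $\Sigma$, then for every Gaussian density $g$,
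$$D(\nu,g)=D(\nu,g_{m,\Sigma})+D(g_{m,\Sigma},g),\tag{2.1}$$
because $\log(g_{m,\Sigma}/g)$ is quadratic. With $\ell(x)=x-1-\log x$ as in [9],
$$2D(g_{m,\Sigma},f)=\|m\|^2+\sum_i\ell(\lambda_i).\tag{2.2}$$
By (2.1), the best Gaussian density has the mean $m^*$ and the covariance $\Sigma^*$ of $g^*$. We denote the eigenpairs of $\Sigma^*$ by $(\lambda_i^*,d_i^*)$, in increasing order of eigenvalue.

## 3. Main results and positioning of the paper

### 3.1. Monotone functions and the variance floor

We call $\phi$ *monotone* if it is nondecreasing in each coordinate. All our conclusions are invariant under orthogonal changes of variables, so some coordinates may be nonincreasing instead. The class is preserved by the coordinatewise transformations that turn independent inputs into Gaussian ones. It contains the linear function, the portfolio loss and the Asian payoff of [9]. We assume no smoothness, convexity or low-dimensional structure.

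Let $\bar\Sigma$ be obtained from $\Sigma$ by replacing each $\lambda_i$ by $\max(\lambda_i,1)$. Since $\bar\Sigma\succeq I$, the density $g_{m,\bar\Sigma}$ is a mixture of translates of $f$. For a Gaussian mixture $q$, let $\bar q$ be obtained by applying this floor to every component. We set
$$\Gamma(\Sigma)=D(g_{m,\Sigma},g_{m,\bar\Sigma})=\frac12\sum_{\lambda_i<1}\ell(\lambda_i).$$
Thus $\Gamma(\Sigma^*)$ is the total KL gain from projecting on all the small eigenvalues.

Au and Beck [2] noted that, in high dimension, the auxiliary covariance should stay close to the identity if the variance is to remain bounded. The works [4, 12] explain the benefits of a floor, while [11, 20] improve on translation by using the local geometry of a smooth event. We know of no earlier bound on the cost of a floor that is uniform over monotone functions and dimensions.

The closest inequality in spirit is Talagrand's [16]. On the discrete cube, it bounds the second-order Fourier weight of an increasing set by its first-order weight times a logarithm. For a rare event this logarithm is at least of order $\log(1/E)$. When $\|m^*\|\ge1$, a bound of that type therefore does not improve on the trivial estimate $\Gamma(\Sigma^*)\le\log(1/E)$.

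### 3.2. Main results of the paper

Below, $C$ and $\eta_0$ are suitable positive universal constants. For $0<\eta\le\eta_0$, put
$$\kappa(\eta)=\frac1{4\log(1/\eta)}\Big(1+C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}\Big).$$

> **Theorem 3.1.** Let $\phi$ be monotone with $D(g^*,f)<\infty$, and let $0<\eta\le\eta_0$. If $D(g^*,g_{m^*,\Sigma^*})\le\eta\,D(g^*,f)$, then
> $$D(g^*,g_{m^*,\bar\Sigma^*})\le\kappa(\eta)\,D(g^*,f).$$

For an indicator function, $D(g^*,f)=\log(1/E)$. If $\phi$ is also log-concave, then $\Sigma^*\preceq I$ by [6], so $g_{m^*,\bar\Sigma^*}$ is simply $f$ translated by $m^*$.

The next result covers mixtures, whose parameters need not be optimal.

> **Theorem 3.2.** Let $\phi:\mathbb R^n\to[0,1]$ be monotone, and let $0<\eta\le\eta_0$.
>
> (a) Let $q$ be a mixture of $L$ Gaussian densities, and let $0<\varepsilon<1/2$. If $2LN_\varepsilon(q)/\varepsilon\le E^{-\eta}$, then
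> $$N_{2\varepsilon}(\bar q)\le E^{-\kappa(\eta)}.$$
>
> (b) If a single Gaussian density $g$ satisfies $\int (g^*)^2/g\le E^{-\eta}$, then $g'=(\bar g+f)/2$ satisfies
> $$\int (g^*)^2/g'\le4E^{-C/\sqrt{\log(1/\eta)}}.$$

Let $E\to0$ with $\varepsilon$ fixed and $n$ arbitrary. If $LN_\varepsilon(q)=E^{-o(1)}$, part (a) gives $N_{2\varepsilon}(\bar q)=E^{-o(1)}$. If $LN_\varepsilon(q)$ is polylogarithmic in $1/E$, we can take $\log(1/\eta)\sim\log\log(1/E)$, which gives the bound in the abstract. Part (b) treats the usual second-moment notion of asymptotic optimality.

The constant $1/4$ cannot be improved in Theorem 3.1 or in Theorem 3.2(a).

> **Theorem 3.3.** There are convex sets $A_n\subset\mathbb R^n$ with monotone indicator functions such that, as $n\to\infty$, $H=\log(1/E)\sim n/2$ and the following hold.
>
> (a) Some Gaussian density $g$ satisfies $\int(g^*)^2/g=O(H)$. Hence $D(g^*,g)=O(\log H)$ and $N_\varepsilon(g)=O(H/\varepsilon)$.
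>
> (b) Fix $\varepsilon\in(0,1)$. Uniformly over all mixtures $q$, finite or not, of Gaussian densities each having at most $n/\log n$ eigenvalues below $1$,
> $$\min\{D(g^*,q),\log N_\varepsilon(q)\}\ge\big(\tfrac14-o(1)\big)\frac H{\log H}.$$

### 3.3. The number of directions $k$ and the direction of the mean

For a given number of directions, there is a bound that needs no efficiency assumption and involves neither $n$ nor $E$.

> **Theorem 3.4.** Let $\phi$ be monotone with $D(g^*,f)<\infty$. For $1\le k\le n$,
> $$(\lambda_1^*\cdots\lambda_k^*)^{1/k}\ge\frac1{700\,(1+\|m^*\|^2/k)}.$$

Projecting on $k$ small eigenvalues thus gains at most $\frac k2\log(700(1+\|m^*\|^2/k))$ in KL divergence. This bound can be evaluated before estimating any eigenvector.

Set $\Sigma_k^*=I+\sum_{i\le k}(\lambda_i^*-1)d_i^*(d_i^*)^\top$. This is the optimal matrix of [9] when the $k$ eigenvalues selected there lie below $1$.

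**Corollary 3.5.** *Let $\phi$ be a monotone indicator function, let $H=\log(1/E)$, and suppose $\lambda_k^*\le1$. With $\Delta=D(g^*,g_{m^*,\Sigma_k^*})$,*
$$\operatorname{dist}\big(m^*,\operatorname{span}(d_1^*,\dots,d_k^*)\big)\le\frac{e^{1+\Delta}}{\sqrt{2\pi}},\qquad \|m^*\|^2\ge2(H-\Delta)-k\log\Big(700\Big(1+\frac{2H}k\Big)\Big).$$
*In particular, if $k=1$ and $\Delta$ stays bounded as $E\to0$, the angle between $m^*$ and the line $\mathbb Rd_1^*$ is $O(H^{-1/2})$.*

It is noted in [4] that $m^*$ belongs to any subspace that determines the event. Corollary 3.5 does not need such a subspace. It shows that, for monotone rare events, the alignment observed in [9] is forced by the success of the rank-one projection.

## 4. Proofs of the upper bounds

We use three classical facts, in which $B$ has density $f$.

* **(F1)** [17] For every density $\nu$, there is a coupling of $X\sim\nu$ and $B$ with $\mathbb E\|X-B\|^2\le2D(\nu,f)$.
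* **(F2)** If $\phi$ is monotone, there is a coupling of $X\sim g^*$ and $B$ with $X\ge B$ coordinatewise. Indeed, $g^*$ stochastically dominates $f$ by Harris's inequality [10], and Strassen's theorem [15] applies.
* **(F3)** (Sudakov–Fernique with a drift [19].) If $\mathcal V\subset\mathbb R^n$ is a subspace, $r:\mathcal V\to\mathbb R^n$ is $1$-Lipschitz and $c$ is continuous, then
$$\mathbb E\sup_{y\in\mathcal V}\,[\langle B,r(y)\rangle-c(y)]\le\mathbb E\sup_{y\in\mathcal V}\,[\langle B,y\rangle-c(y)].$$

Throughout this section $\phi$ is monotone, and the constants in $O(\cdot)$ are universal. The basic tool is to move mass upwards, which cannot decrease $\phi$.

**Lemma 4.1.** *Let $R:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $x\mapsto x+R(x)$ injective and $\det(I+\nabla R)>0$. For densities $\nu,h$ with $D(\nu,h)<\infty$,*
$$\mathbb E_\nu\Big[\log\frac{h(X+R)}{h(X)}+\log\det(I+\nabla R)\Big]\le D(\nu,h).\tag{4.1}$$
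*If moreover $R\ge0$ coordinatewise, then*
$$\mathbb E_\nu\big[-\langle X,R\rangle-\tfrac12\|R\|^2+\log\det(I+\nabla R)\big]\le D(\nu,g^*).\tag{4.2}$$

*Proof.* The function $\tilde h(x)=h(x+R)\det(I+\nabla R)$ has integral at most $1$. Jensen's inequality gives $\mathbb E_\nu\log(\tilde h/\nu)\le0$, which is (4.1). For (4.2), take $h=g^*$ and use $\phi(x+R)\ge\phi(x)$. ∎

### 4.1. Proof of Theorem 3.4 and Corollary 3.5

The map and the determinant inequality in the next lemma are adapted from Barthe's transport proof of the Brascamp–Lieb inequality [3].

**Lemma 4.2.** *Let $\nu$ have mean $m$ and covariance $\Sigma$. Take any coupling of $X\sim\nu$ and $B\sim f$, and set $\mu^2=\sum_i(\mathbb E|X_i-B_i|)^2$. Then, for $1\le k\le n$,*
$$\sum_{j\le k}\log\frac1{\lambda_j}\le2D(\nu,g^*)+k\log\big(700(1+\mu^2/k)\big).$$

*Proof.* Let $P$ be the orthogonal projection on the span $\mathcal V$ of the first $k$ eigenvectors. Put $a_i=\|Pe_i\|$, so that $\sum a_i^2=k$. With $\Phi$ the standard normal distribution function and $s>0$, define
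$$y=P\Sigma^{-1/2}(x-m),\qquad r_i(y)=a_i\Phi(y_i/a_i),\qquad R(x)=s\,r(y).$$
When $a_i=0$ we have $y_i=0$, and we read $y_i/a_i$ as $0$. The map $r$ is $1$-Lipschitz, $0\le r_i\le a_i$, and $\mathbb E_\nu\|y\|^2=k$.

Suppose $x+R(x)=x'+R(x')$. Both $\langle x-x',y-y'\rangle$ and $\langle R(x)-R(x'),y-y'\rangle$ are nonnegative, and their sum is zero. The first vanishes only if $y=y'$. Hence $R(x)=R(x')$ and $x=x'$, which proves injectivity.

We have $\nabla R=sWP\Sigma^{-1/2}$ with $W=\operatorname{diag}(\Phi'(y_i/a_i))$. Therefore
$$\det(I+\nabla R)=\det{}_{\mathcal V}\big(I+s\Sigma^{-1/4}PWP\Sigma^{-1/4}\big)\ge s^k\,\det{}_{\mathcal V}(PWP)\prod_{j\le k}\lambda_j^{-1/2}.$$
Let $(b_j)$ be an orthonormal eigenbasis of $PWP$ in $\mathcal V$. Since $\sum_jb_j(i)^2=a_i^2$, concavity of the logarithm gives
$$\log\det{}_{\mathcal V}(PWP)=\sum_j\log\langle b_j,Wb_j\rangle\ge\sum_ia_i^2\log W_{ii}=-\frac{\|y\|^2}2-\frac k2\log2\pi.$$

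Next, $\mathbb E\langle X-B,r(y)\rangle\le\sum_ia_i\mathbb E|X_i-B_i|\le\mu\sqrt k$. By (F3) with $c(y)=\|y\|^2/2$,
$$\mathbb E\langle B,r(y)\rangle\le\tfrac12\mathbb E\|y\|^2+\tfrac12\mathbb E\|PB\|^2=k.$$
Inserting these bounds in (4.2) yields
$$\frac12\sum_{j\le k}\log\frac1{\lambda_j}\le D(\nu,g^*)+k\log\frac1s+\frac k2\log(2\pi e)+s(k+\mu\sqrt k)+\frac{s^2k}2.$$
Take $s=(1+\mu/\sqrt k)^{-1}$, and use $s^{-2}\le2(1+\mu^2/k)$ and $4\pi e^4<700$. ∎

*Proof of Theorem 3.4.* Apply Lemma 4.2 to $\nu=g^*$ with the coupling (F2), for which $\mu=\|m^*\|$. ∎

*Proof of Corollary 3.5.* Let $g=g_{m^*,\Sigma_k^*}$. Identities (2.1) and (2.2) give
$$2(H-\Delta)=\|m^*\|^2+\sum_{j\le k}\ell(\lambda_j^*).$$
In particular $\|m^*\|^2\le2H$. Since $\ell(\lambda)\le\log(1/\lambda)$ on $(0,1]$, the second inequality follows from Theorem 3.4.

For the first, let $m_\perp$ be the component of $m^*$ orthogonal to $d_1^*,\dots,d_k^*$, which we may assume nonzero. Set $Y=\log(f/(Eg))$. Under $g$, the variable $Y$ is the sum of $-\langle m_\perp,X\rangle$ and an independent term, so its density is at most $b=(\sqrt{2\pi}\|m_\perp\|)^{-1}$. Since $g^*\le e^Yg$, we get $\mathbb P_{g^*}(Y\le y)\le be^y$, and hence $\mathbb E_{g^*}Y\ge\log(1/b)-1$. As $\phi$ is an indicator, $\mathbb E_{g^*}Y=\Delta$. ∎

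### 4.2. Proof of Theorem 3.1

To handle mixtures later, we prove a statement about densities that are only close to $g^*$.

**Proposition 4.3.** *Let $\nu$ have mean $m$ and covariance $\Sigma$. Suppose that*
$$D(\nu,f)\le H,\qquad D(\nu,g^*)+D(\nu,g_{m,\Sigma})\le\Delta=e^{-t}H,$$
*where $t$ exceeds a universal constant. Then*
$$\Gamma(\Sigma)\le\frac H{4t}\Big(1+O\Big(\frac{\log t}t\Big)\Big).$$

Theorem 3.1 is the case $\nu=g^*$, $H=D(g^*,f)$, $t=\log(1/\eta)$, combined with (2.1).

The idea is that $\log(g_{m,\Sigma}/f)$ must be almost monotone. Its partial derivatives are Gaussian variables. For them to be negative only rarely, their means must exceed their standard deviations by a factor of about $\sqrt{2t}$. The squares of these means sum to at most $2H$.

*Proof.* We may assume $H>0$. By (2.1) and (2.2),
$$\|m\|^2+\sum_j\ell(\lambda_j)\le2H.\tag{4.3}$$
Set $\Lambda=t^4$. Let $P_0,P_1,P_2$ be the spectral projections of $\Sigma$ on $(0,1/\Lambda)$, $[1/\Lambda,\Lambda]$ and $(\Lambda,\infty)$.

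*First step: eigenvalues below $1/\Lambda$.* Let $k$ be their number, and let $S_0$ be the sum of $\log(1/\lambda_j)$ over them, so that $S_0\ge k\log\Lambda$. If $k\ge1$, apply Lemma 4.2 with the coupling (F1), for which $\mu^2\le2H$. Using $\log x\le x-1$ and $\sqrt\Lambda\ge700$,
$$S_0\le2\Delta+\frac k2\log\Lambda+k\log\frac{700(1+2H/k)}{\sqrt\Lambda}\le2\Delta+\frac{S_0}2+\frac{1400H}{\sqrt\Lambda}.$$
In all cases,
$$S_0=O(H/t^2).\tag{4.4}$$

*Second step: the gradient is almost nonnegative.* Define
$$\Theta=(\Sigma^{-1}-I)(P_1+P_2),\qquad p(x)=m-\Theta(x-m).$$
When $P_0=0$, $p$ is the gradient of $\log(g_{m,\Sigma}/f)$. Put
$$\sigma_i=\Lambda^{-2}\|\Theta e_i\|,\qquad V_i(x)=(-p_i(x)-\sigma_i)_+.$$
We claim that
$$\mathbb E_\nu\|V\|^2\le36\Lambda^4\Delta.\tag{4.5}$$
We use two opposite displacements whose first-order Jacobian terms cancel, a device familiar from Pfister's argument [13].

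Let $s=(18\Lambda^4)^{-1}$ and $R_i=sV_i^2/(\sigma_i+V_i)$, with $0/0=0$. If $\sigma_i=0$, then $R_i$ is constant. The field $R$ is nonnegative and $C^1$, and
$$-\langle p,R\rangle=s\|V\|^2,\qquad\|R\|\le s\|V\|.$$
For $\sigma_i>0$, row $i$ of $\nabla R$ is $sc_i(\Theta e_i)^\top$ with $0\le c_i\le\min(1,2V_i/\sigma_i)$. Consequently,
$$\|\nabla R\|_{\rm op}\le s\Lambda\le\tfrac12,\qquad\|\nabla R\|_F\le2s\Lambda^2\|V\|.$$

Let $J=\Sigma(I+\Theta)=\Sigma P_0+P_1+P_2$. Then $\|J\|_{\rm op}\le1$ and $J\Sigma^{-1}J\preceq\Lambda I$. Also $\Theta J=\Theta$, so $\operatorname{tr}(J\nabla R)=\operatorname{tr}\nabla R$.

Both $R$ and $-JR$ are $\frac12$-Lipschitz, so Lemma 4.1 applies to them. For $\|A\|_{\rm op}\le\frac12$, the power series of the logarithm gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Thus (4.2) implies
$$\mathbb E_\nu\big[-\langle X,R\rangle-\tfrac12\|R\|^2+\operatorname{tr}\nabla R-\|\nabla R\|_F^2\big]\le D(\nu,g^*).$$
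Now apply (4.1) to $h=g_{m,\Sigma}$ and the field $-JR$. Since $J\Sigma^{-1}(x-m)=x-p(x)$,
$$\mathbb E_\nu\big[\langle X-p,R\rangle-\tfrac\Lambda2\|R\|^2-\operatorname{tr}\nabla R-\|\nabla R\|_F^2\big]\le D(\nu,g_{m,\Sigma}).$$
All terms grow at most quadratically and are therefore integrable. Adding the two inequalities gives $(s-9\Lambda^4s^2)\,\mathbb E_\nu\|V\|^2\le\Delta$, which is (4.5).

*Third step: Gaussian tails.* Let $X\sim\nu$ and $Z=\Sigma^{-1/2}(X-m)$. The vector $Z$ is centred, has covariance $I$, and its law has KL divergence at most $\Delta$ from $f$. We have $p(X)=w+MZ$, where
$$M=(\Sigma^{1/2}-\Sigma^{-1/2})P_1,\qquad w=m+(\Sigma^{1/2}-\Sigma^{-1/2})P_2Z.$$
Apply (F1) to the conditional law of $P_1Z$ given $P_2Z$, and use the chain rule for KL divergence. This produces a standard Gaussian vector $Z'$ in the range of $P_1$, independent of $w$, with $\mathbb E\|P_1Z-Z'\|^2\le2\Delta$.

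Let $V_i'=(-w_i-\sigma_i-(MZ')_i)_+$. Since $\|M\|_{\rm op}\le\sqrt\Lambda$, inequality (4.5) gives
$$\mathbb E\|V'\|^2\le\big(6\Lambda^2\sqrt\Delta+\sqrt{2\Lambda\Delta}\big)^2\le64\Lambda^4\Delta.\tag{4.6}$$

We next bound $w+\sigma$. For $\lambda>\Lambda$, the inequality $\log\lambda\le(\lambda-1)/\sqrt\lambda$ gives $(\lambda-1)^2/\lambda\le\ell(\lambda)/(1-\Lambda^{-1/2})$. By (4.3),
$$\mathbb E\|w\|^2=\|m\|^2+\sum_{\lambda_j>\Lambda}\frac{(\lambda_j-1)^2}{\lambda_j}\le\frac{2H}{1-\Lambda^{-1/2}}.$$
For $\lambda\ge1/\Lambda$ we have $(1/\lambda-1)^2\le2\Lambda^2\ell(\lambda)$, so $\|\sigma\|^2\le4H/\Lambda^2$. Hence $\mathbb E\|w+\sigma\|^2\le2H'$ for some $H'=H(1+O(t^{-2}))$.

Let $\xi$ be standard normal. There is a universal $c>0$ such that, for all real $u$,
$$\mathbb E(\xi-u)_+^2\ge\int_0^{1/(1+|u|)}v^2\Phi'(|u|+v)\,dv\ge c\,\chi(u^2),\qquad\chi(y)=\frac{e^{-y/2}}{(1+y)^{3/2}}.$$
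The function $\chi$ is convex and decreasing. Put $\tau_i=\|Me_i\|$ and
$$S_1=\sum_i\tau_i^2=\sum_{1/\Lambda\le\lambda_j\le\Lambda}\frac{(1-\lambda_j)^2}{\lambda_j}.$$
Suppose $S_1>H/t$. The variable $(MZ')_i$ is normal with variance $\tau_i^2$ and is independent of $w$. Jensen's inequality, with weights $\tau_i^2/S_1$, gives
$$\mathbb E\|V'\|^2\ge c\sum_{i:\tau_i>0}\tau_i^2\,\mathbb E\chi\Big(\frac{(w_i+\sigma_i)^2}{\tau_i^2}\Big)\ge cS_1\chi\Big(\frac{2H'}{S_1}\Big)\ge\frac{cH}t(5t)^{-3/2}e^{-H'/S_1}.$$
The right side of (4.6) is $64t^{16}e^{-t}H$, so $H'/S_1\ge t-O(\log t)$. Thus, whether or not $S_1>H/t$,
$$S_1\le\frac Ht\Big(1+O\Big(\frac{\log t}t\Big)\Big).\tag{4.7}$$

Finally, for $\lambda\le1$, $\ell(\lambda)$ is at most both $\log(1/\lambda)$ and $(1-\lambda)^2/(2\lambda)$. Hence $\Gamma(\Sigma)\le S_0/2+S_1/4$, and (4.4) and (4.7) complete the proof. ∎

### 4.3. Proof of Theorem 3.2

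*First step: stability of $\Gamma$.* We show that, for any two Gaussian densities,
$$\sqrt{\Gamma(\Sigma)}\le\sqrt{\Gamma(\Sigma')}+\sqrt{D(g_{m',\Sigma'},g_{m,\Sigma})}.\tag{4.8}$$
The trace inequality $\operatorname{tr}(\Sigma'\Sigma^{-1})\ge\sum_j\lambda_j'/\lambda_j$ shows that the divergence is at least $\frac12\sum_j\ell(\lambda_j'/\lambda_j)$.

Let $u(a)=\ell(e^{-a})$ for $a\ge0$, and $u(a)=0$ otherwise. On $(0,\infty)$, the inequality $2uu''\le(u')^2$ reduces to $a\le\sinh a$, so $\sqrt u$ is concave there. It is therefore subadditive on $[0,\infty)$, and also on $\mathbb R$ because it is nondecreasing. Moreover $u(a)\le\ell(e^a)$. It follows that
$$\sqrt{u(-\log\lambda_j)}\le\sqrt{u(-\log\lambda_j')}+\sqrt{\ell(\lambda_j'/\lambda_j)}.$$
Minkowski's inequality gives (4.8).

*Second step: the likelihood ratio.* Let $g$ be Gaussian with covariance $\Sigma$, and write $\Gamma=\Gamma(\Sigma)$. Under $g$,
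$$\log\frac g{\bar g}=\Gamma+\frac12\sum_{\lambda_j<1}(1-\lambda_j)(1-\xi_j^2),$$
with independent standard normal $\xi_j$. We have $\mathbb Ee^{v(1-\xi_j^2)}\le e^{v^2}$ for $v\ge0$, and $\sum_{\lambda_j<1}(1-\lambda_j)^2\le4\Gamma$. Chernoff's bound gives, for $y>0$,
$$\mathbb P_g\big(\log(g/\bar g)>\Gamma+2\sqrt{\Gamma y}\big)\le e^{-y}.\tag{4.9}$$

*Third step: proof of (a).* Write $q=\sum_lw_lg_l$, where $g_l$ has covariance $\Sigma_l$. Set
$$H=\log(1/E),\qquad K=N_\varepsilon(q),\qquad\Delta=\log(2LK/\varepsilon)\le\eta H.$$
Partition $\{g^*\le Kq\}$ into sets $U_l$ according to which term $w_lg_l$ is largest. On $U_l$ we have $g^*\le KLw_lg_l$. Discard the sets of $g^*$-mass less than $\varepsilon/(2L)$.

For a retained set, let $\nu$ be $g^*$ conditioned on $U_l$. Pointwise bounds on $\nu$, together with $\phi\le1$, give
$$D(\nu,g^*)\le\Delta,\qquad D(\nu,g_l)\le2\Delta,\qquad D(\nu,f)\le(1+\eta)H.$$
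Let $g_\nu$ be the Gaussian density with the mean and covariance of $\nu$. By (2.1), both $D(\nu,g_\nu)$ and $D(g_\nu,g_l)$ are at most $2\Delta$. Apply Proposition 4.3 with $(1+\eta)H$ in place of $H$ and $e^{-t}=3\eta$, and then apply (4.8). For a suitable constant in $\kappa$, we obtain
$$\big(\sqrt{\Gamma(\Sigma_l)}+\sqrt\Delta\big)^2\le\kappa(\eta)H.$$

Remove from each retained $U_l$ the exceptional set of (4.9) for $g_l$, with $y=\Delta$. The total $g^*$-mass removed is at most $\sum_lKLw_le^{-\Delta}=\varepsilon/2$. On what remains of $U_l$,
$$g^*\le KL\,e^{\Gamma(\Sigma_l)+2\sqrt{\Gamma(\Sigma_l)\Delta}}\,w_l\bar g_l\le e^{\kappa(\eta)H}\bar q.$$
The total mass excluded is at most $\varepsilon+\varepsilon/2+\varepsilon/2$, which proves (a).

*Fourth step: proof of (b).* Keep $H=\log(1/E)$. Jensen's inequality gives $D(g^*,g)\le\eta H$, and $\phi\le1$ gives $D(g^*,f)\le H$. Proposition 4.3 with $\nu=g^*$, followed by (4.8), shows that the covariance of $g$ satisfies $\Gamma=O(H/\log(1/\eta))$.

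Let $U$ be the exceptional set of (4.9) with $y=3H$. By the Cauchy–Schwarz inequality, $\mathbb P_{g^*}(U)\le e^{(\eta-3)H/2}\le e^{-H}$. On $U$, use $g^*/g'\le2e^H$. Off $U$, use $g'\ge\bar g/2$. This gives
$$\int\frac{(g^*)^2}{g'}\le2+2\exp\big(\eta H+\Gamma+2\sqrt{3\Gamma H}\big),$$
which proves (b). ∎

## 5. Results on three test cases

### 5.1. Test case 1: an orthant

Let $\phi$ be the indicator of $\{x_1\ge\beta,\dots,x_k\ge\beta\}$, and let $\beta\to\infty$. The coordinates remain independent under $g^*$. We have $\lambda_1^*=\dots=\lambda_k^*\sim\beta^{-2}$ and $\|m^*\|^2\sim k\beta^2$. Theorem 3.4 is therefore sharp for every $k$, up to its numerical constant.

### 5.2. Test case 2: the upward closure of a ball

This example proves Theorem 3.3. For large $n$, define $T>2$ by $T(T-1)=2\log n$, and put
$$\lambda=1-\frac1T,\qquad\theta=\frac1{T-1},\qquad s(x)=\frac\theta2(T-x)_+^2.$$
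Let $\rho$ be the density on $\mathbb R$ proportional to $e^{-x^2/2-s(x)}$. Define
$$S(x)=\sum_{i=1}^n\big(s(x_i)-\mathbb E_\rho s\big),\qquad A_n=\{S\le0\}.$$
Since $s$ is convex and nonincreasing, $A_n$ is convex and its indicator is monotone. Let $g_1$ be the normal density with mean $1$ and variance $\lambda$, and let $g=g_1^{\otimes n}$.

*First step: the density $g$ is efficient.* Completing the square shows that $\rho$ is proportional to $g_1(x)e^{\theta(x-T)_+^2/2}$. This function has integral at least $1$, so it dominates $\rho$. For $u\ge0$,
$$g_1(T+u)=g_1(T)\,e^{-Tu-u^2/(2\lambda)},\qquad g_1(T)\le\frac1n,\qquad\theta\le\frac1{2\lambda}.$$
Hence $\int\rho^2/g_1\le1+1/n$.

As $n\to\infty$, $\rho$ converges pointwise to the $N(1,1)$ density and is dominated by a multiple of it. Also, $s(x)-s(1)\to1-x$, with $|s(x)-s(1)|\le|x-1|+|x-1|^2$. Under $\rho$, the variance of $s$ thus tends to $1$, and its third absolute central moment stays bounded.

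By the Berry–Esseen theorem, there is a constant $b$ such that $\mathbb P_{\rho^{\otimes n}}(-b\le S\le0)\ge n^{-1/2}$ for large $n$. Since $g^*$ is proportional to $\rho^{\otimes n}e^S\mathbb 1_{\{S\le0\}}$, we get $g^*\le e^b\sqrt n\,\rho^{\otimes n}$. Therefore
$$\int\frac{(g^*)^2}g\le e^{2b}\,n\,(1+1/n)^n=O(n).\tag{5.1}$$

*Second step: the value of $E$.* Under $g$, both $\log(g/f)$ and $\sum_i(X_i-1)^2$ are sums of $n$ independent quadratic polynomials in standard normal variables, with bounded coefficients. Their means are $n(1+\ell(\lambda))/2$ and $n\lambda$. By Bernstein's inequality, each is within $n^{2/3}$ of its mean, except with probability $O(e^{-cn^{1/3}})$. By (5.1) and the Cauchy–Schwarz inequality, the same bounds hold with $g^*$-probability tending to $1$.

Moreover, $\mathbb P_{g^*}(g^*<g/n)\le1/n$, and (5.1) gives $\mathbb P_{g^*}(g^*>n^2g)=O(1/n)$. On $A_n$ we have $H=\log(g^*/g)+\log(g/f)$. It follows that $H\sim n/2$, and (5.1) proves (a).

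*Third step: the lower bound.* We have just seen that the ball
$$\mathcal B=\Big\{x:\sum_i(x_i-1)^2\le n\lambda+n^{2/3}\Big\}$$
has $g^*$-mass tending to $1$.

Take a Gaussian component as in (b), and project it on $n'=n-\lfloor n/\log n\rfloor$ eigenvectors with eigenvalues at least $1$. The projection is a standard Gaussian vector plus an independent translation. By Anderson's inequality [1], translation cannot increase the Gaussian measure of a centred ball. Averaging over the components gives
$$\mathbb P_q(\mathcal B)\le\mathbb P\big(\chi^2_{n'}\le n\lambda+n^{2/3}\big).$$
Since $T^2\sim2\log n$, the threshold equals $n'(1-(1+o(1))/T)$. Chernoff's bound $\mathbb P(\chi_{n'}^2\le n'x)\le e^{-n'\ell(x)/2}$, valid for $x<1$, yields
$$-\log\mathbb P_q(\mathcal B)\ge(1-o(1))\frac n{4T^2}=(1-o(1))\frac H{4\log H}.$$
Part (b) now follows from
$$N_\varepsilon(q)\,\mathbb P_q(\mathcal B)\ge\mathbb P_{g^*}(\mathcal B)-\varepsilon,\qquad D(g^*,q)\ge\mathbb P_{g^*}(\mathcal B)\log\frac1{\mathbb P_q(\mathcal B)}-\log2.\qquad∎$$

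### 5.3. Test case 3: a slab, and two failure modes

For the non-monotone event $\{|x_1|\le a\}$ with $a\to0$, we have $m^*=0$ and $\lambda_1^*\sim a^2/3$, and $D(g^*,g_{m^*,\Sigma^*})$ stays bounded. The floored density is $f$ itself, with KL divergence $\log(1/E)$ and required sample size $1/E$. Monotonicity therefore cannot be dropped, even for convex events.

Now consider the monotone event $\{\max(x_1,x_2)\ge\beta\}$ in $\mathbb R^2$, with $\beta\to\infty$. Here $\log(1/E)\sim\beta^2/2$ and $m^*\sim(\beta/2,\beta/2)$, so the best single translate of $f$ leaves half of the initial divergence. On the other hand, $\operatorname{tr}\Sigma^*=O(\beta^2)$ and $\sup g^*=O(\beta)$, which give $D(g^*,g_{m^*,\Sigma^*})=O(\log\beta)$. Without log-concavity, $\bar\Sigma^*$ therefore cannot be replaced by $I$ in Theorem 3.1.

## 6. Conclusion

The selection rule of [9] draws on both ends of the spectrum of $\Sigma^*$. For monotone functions, these two ends play different roles. Large eigenvalues act as random translations, and they can change the exponent of the cost. Small eigenvalues can be given up in any Gaussian mixture whose size and cost are $E^{-o(1)}$, provided $0\le\phi\le1$, and the cost stays $E^{-o(1)}$. Theorems 3.2 and 3.3 determine the worst-case price to first order in the exponent.

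The sharp bounds are asymptotic, and we have not optimised $C$ or $\eta_0$. They do not say that projecting is useless at moderate values of $E$. They also concern the auxiliary densities themselves, not the error made in estimating their parameters.

Two questions remain open. The first is to find the exact worst-case cost of the floor for each fixed $\eta\in(0,1)$. The second is to decide whether orthants are exactly extremal for the product of the small eigenvalues at a given value of $\|m^*\|$.
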